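# Weighted exact penalties and the equivalence between mixed-integer and continuous programming over arbitrary polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical equivalence theorems between zero-one programs and penalized continuous programs rest on finiteness or compactness. We remove these assumptions for mixed-integer programs over an arbitrary real polyhedron. The objective must be bounded below on the polyhedron and be locally the sum of a concave, a quadratic and a Lipschitz function. The distance from integrality is multiplied by an explicit weight, built from the faces of the polyhedron and the local constants of the objective. When these constants depend only on the rounded integer variables, we prove for every polyhedron that, up to a constant factor, this is the smallest weight depending on those variables that is exact for all objectives with the given constants. For polynomial objectives of degree at most $\nu$, linear constraints over a real number field of degree $D$, and at most $p$ unbounded integer variables, where $p\ge3$, the critical growth exponent of the weight is $\max\{\min(p,D)-1,(\nu-2)/2\}$.

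## 1 Introduction

The subject of this article is the mixed-integer problem

$$
\begin{aligned}
&\min f(x)\\
&x\in P\\
&x_i\in\mathbb Z,\quad i\in I
\end{aligned}\tag{1}
$$

where:

1. $P=\{x\in\mathbb R^n: Ax\le b\}$ is a polyhedron with real data, possibly unbounded;
2. $I\subseteq\{1,\dots,n\}$ is nonempty, and (1) is feasible;
3. $f:P\to\mathbb R$ is bounded below.

We ask when (1) is equivalent to a continuous problem

$$
\begin{aligned}
&\min f(x)+g(x,u)\\
&x\in P
\end{aligned}\tag{2}
$$

in which $u$ is a vector of parameters and $g(\cdot,u)$ is constant on the feasible set of (1). *Equivalent* means that the two infima differ by this constant and that the sets of minimum points coincide. The penalty is then called *exact*.

For zero-one problems the classical penalty is $\beta^{-1}\sum_i x_i(1-x_i)$ [7, 12, 18]. Rinaldi [19, Theorem 1] proved a general equivalence theorem, assuming that one finite set contains a minimum point of every penalized problem, and deduced the exactness of four concave penalties. Lucidi and Rinaldi [14] treated Lipschitz objectives over compact sets, with bounded general integer variables. Further results can be found in [5, 13, 21]. In all these works the integer variables take finitely many values.

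The closest results without this restriction come from augmented Lagrangian duality. Apply them to the equations that tie each $x_i$, $i\in I$, to an integer copy. They then show that a large multiple of the distance from integrality is exact when the data are rational and $f$ is linear [6] or convex quadratic [9]. The same holds for convex $f$ under a boundedness or recession condition [1]. Exact penalties on unbounded sets are studied from a continuous viewpoint in [11].

Outside these cases, every continuous periodic penalty may fail. This happens for a linear objective over an irrational polyhedron, and for a cubic objective over a rational one (Proposition 4). The remedy is to let the penalty carry a weight, as global error bounds for polynomial systems do [15]. Our aim is to determine that weight.

Theorem 1 gives a sufficient weight for every real polyhedron and for a class of objectives that contains all concave and all locally Lipschitz functions bounded below on $P$. The weight is the sum of two terms. One measures how narrowly an integer vector misses the projections of the faces of $P$. The other is, for smooth $f$, the square root of the local curvature. The theorem also has a converse, valid for each polyhedron separately, when the curvature bound and the weight depend only on the rounded integer variables. To our knowledge, no earlier equivalence theorem covers this range of problems or identifies the necessary weight.

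The article has two further sections. Section 2 proves the equivalence theorem and its converse, and estimates the weight from the arithmetic of the data. Section 3 gives explicit formulations and finds the critical exponent for polynomial objectives. It ends with a version for polynomial constraints with algebraic coefficients, for which we claim no optimality.

## 2 Equivalence results without a finiteness assumption

We begin in the abstract setting of [19]. Let $T\subseteq\mathbb R^n$ and $X\subseteq W\subseteq\mathbb R^n$, and consider the problems

$$
\min_{x\in X\cap T}h(x),\tag{3}
$$

$$
\min_{x\in W\cap T}h(x)+g(x,u),\qquad u\in U.\tag{4}
$$

Suppose that the infimum $h^\star$ of (3) is finite.

**Assumption 1** *There are a set $S^\star\subseteq W\cap T$, a function $r:S^\star\setminus X\to(0,\infty)$ and a number $\bar\rho\ge0$ such that*

(i) *for every $u\in U$, restricting (4) to $S^\star$ does not change its infimum;*

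(ii) *$h^\star-h(x)\le\bar\rho\,r(x)$ for all $x\in S^\star\setminus X$.*

**Assumption 2** *There are sequences $\{u^k\}\subseteq U$, $\{\gamma_k\}$ and $\rho_k\to+\infty$ such that $g(\cdot,u^k)=\gamma_k$ on $X\cap T$ and $g(\cdot,u^k)-\gamma_k\ge\rho_k r$ on $S^\star\setminus X$.*

The following is a form of the standard link between calmness and exact penalization [4].

**Proposition 1** *Let Assumptions 1 and 2 hold, and let $u=u^k$ with $\rho_k>\bar\rho$. Then the infimum of (4) is $h^\star+\gamma_k$. Every minimum point of (3) solves (4), and every minimum point of (4) that lies in $S^\star$ solves (3).*

*Proof* The function $h+g(\cdot,u^k)-\gamma_k$ equals $h$ on $X\cap T$. On $S^\star\setminus X$ it is at least $h+\rho_kr>h^\star$. By Assumption 1(i), its infimum on $W\cap T$ is therefore $h^\star$, and the other statements follow. □

If $S^\star$ is finite, we may take $r=1$, and Assumption 2 reduces to pointwise divergence of the penalty. This gives Theorem 1 of [19], whose proof likewise examines only the minimum points in $S^\star$. We shall take $S^\star=W\cap T$, so the task is to find $r$.

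Return to problem (1). Let $|\cdot|$ be the Euclidean norm, and put

- $\pi(x)=(x_i)_{i\in I}$ and $X=\{x:\pi(x)\in\mathbb Z^I\}$;
- $z(x)$ = the integer vector nearest to $\pi(x)$, with ties rounded down;
- $d(x)=|\pi(x)-z(x)|$;
- $f^\star=\inf_{P\cap X}f$ and $\Gamma=f^\star-\inf_Pf$.

Write $A_i$ for the rows of $A$. The faces of $P$, including $P$ itself, are the nonempty sets among $F_J=\{x\in P:A_ix=b_i,\ i\in J\}$. For $z\in\mathbb Z^I$ define

$$
\sigma(z)=\min\Big(\{1\}\cup\{\operatorname{dist}(z,\pi(F)):\ F\text{ a face of }P,\ z\notin\pi(F)\}\Big).
$$

There are finitely many faces and their projections are closed, so $\sigma(z)>0$.

We call $M:P\to[1,\infty)$ a *modulus* of $f$ if, for every $x\in P$, on the set $\{y\in P:|y-x|\le1/4\}$ we can write

$$
f(y)=f_1(y)+\tfrac12M(x)^2|y|^2+f_2(y),\tag{5}
$$

with $f_1$ concave and $f_2$ Lipschitz with constant $M(x)$. A concave function has modulus $1$. Every locally Lipschitz function has a modulus. For a $C^2$ function it suffices that $M(x)^2$ bounds the largest eigenvalue of the Hessian on that set.

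The weight associated with $P$ and $M$ is

$$
\omega(x)=
\begin{cases}
1/\sigma(z(x))+M(x)&\text{if } z(x)\in\pi(P),\\
1/\sigma(z(x))&\text{otherwise.}
\end{cases}
$$

**Theorem 1** *Let $P$ be any polyhedron with $P\cap X\ne\emptyset$, and let $M:P\to[1,\infty)$.*

(I) *There is a constant $C$, depending only on $P$ and $I$, such that every $f$ that is bounded below on $P$ and has modulus $M$ satisfies*

$$
f^\star-f(x)\le C(1+\Gamma)\min\{1,\omega(x)d(x)\}\qquad\forall x\in P.\tag{6}
$$

*Consequently, (1) and (2) are equivalent whenever $g(\cdot,u)$ equals a constant $\gamma$ on $P\cap X$ and $g(\cdot,u)-\gamma\ge\rho\min\{1,\omega d\}$ on $P$ for some $\rho>C(1+\Gamma)$.*

(II) *Suppose that $M$ and $v:P\to[1,\infty)$ depend on $x$ only through $z(x)$, and that $\omega/v$ is unbounded on $P$. Then there is a bounded continuous $f$ with modulus $M$ such that (1) has minimum points and, for every $\rho>0$, none of them minimizes $f+\rho\,v\,d$ over $P$.*

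For such $M$ and $v$ we thus have a necessary and sufficient condition. Every objective bounded below with modulus $M$ admits an exact penalty $\rho\,v\,d$ if and only if $\omega/v$ is bounded on $P$.

The proof uses two lemmas. The first is a one-sided variant of Glaeser's inequality for nonnegative functions [8].

**Lemma 1** *Let $\varphi(\tau)=\psi(\tau)+K\tau^2/2+\lambda(\tau)$ on $[0,1]$, where $\psi$ is concave, $K\ge0$ and $|\lambda(\tau)|\le L\tau$. Suppose that $\varphi(0)\ge\alpha$ and $\varphi\ge\alpha-\Gamma$, with $\Gamma\ge0$. Then, for every $\tau_0\in(0,1]$,*

$$
\alpha-\varphi(\tau_0)\le\tau_0\big(\Gamma+\sqrt{2K\Gamma}+2L\big).
$$

*Proof* The case $\Gamma=0$ is trivial, so let $\Gamma>0$. Put $\mu=(\alpha-\varphi(\tau_0))/\tau_0$. Since $\psi$ is concave and $\psi(0)\ge\alpha$, the ratio $(\psi(\tau)-\alpha)/\tau$ is nonincreasing. For $\tau\in[\tau_0,1]$ this gives

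$$
-\frac\Gamma\tau\le\frac{\varphi(\tau)-\alpha}{\tau}\le\frac{\psi(\tau_0)-\alpha}{\tau_0}+\frac{K\tau}2+L\le-\mu+\frac{K\tau}2+2L.
$$

For $0<\tau<\tau_0$ we have $\mu\le\Gamma/\tau_0\le\Gamma/\tau$. Hence $\mu\le\Gamma/\tau+K\tau/2+2L$ for all $\tau\in(0,1]$. Take $\tau=\sqrt{2\Gamma/K}$ if $K\ge2\Gamma$, and $\tau=1$ otherwise. □

The second lemma replaces the vertex argument of [12, 18, 19]. It rounds $x$ to a feasible point in such a way that the *opposite* direction stays in $P$ for a controlled length.

We recall Hoffman's theorem [10]. For every matrix $B$ there is $H_B$ such that $\operatorname{dist}(y,\{x:Bx\le c\})\le H_B|(By-c)_+|$ for all $y$ and for all $c$ that make the system solvable.

**Lemma 2** *There are constants $H\ge1$ and $c_0\in(0,1/4]$, depending only on $P$ and $I$, with the following property. Let $x\in P$, $z=z(x)$ and $\eta=c_0\sigma(z)$, and suppose that $0<d(x)\le\eta/H$. Then there is a vector $s$ with $0<|s|\le Hd(x)$ such that*

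$$
x-s\in P,\qquad \pi(x-s)=z,\qquad x+\eta\,s/|s|\in P.
$$

*Proof* Scale the rows so that $|A_i|\le1$, and let $J=\{i:b_i-A_ix\le\eta\}$.

Consider an index set $J'$ with $F_{J'}=\emptyset$. The minimum over $y\in P$ of $\max_{i\in J'}(b_i-A_iy)$ is the value of a bounded linear program. It is attained, and so it is positive. We take $c_0$ smaller than all these minima. Then $F_J\ne\emptyset$.

By Hoffman's theorem, $\operatorname{dist}(x,F_J)\le H_1\eta$, where $H_1$ depends only on $A$. We also require $c_0<1/(1+H_1)$. Then

$$
\operatorname{dist}(z,\pi(F_J))\le d(x)+H_1\eta\le(1+H_1)\eta<\sigma(z).
$$

By the definition of $\sigma$, there is $y^0\in F_J$ with $\pi(y^0)=z$.

Now consider the following system in the unknown $s$:

$$
A_ix-b_i\le A_is\le0\quad(i\in J),\qquad \pi(s)=\pi(x)-z.\tag{7}
$$

It is solvable, because $x-y^0$ is a solution. The vector $0$ satisfies the inequalities and violates the equations by a vector of norm $d(x)$. The matrix of (7) depends only on $A$, $I$ and $J$. Hoffman's theorem therefore gives a solution with $|s|\le Hd(x)\le\eta$, where $H\ge1$ depends only on $A$ and $I$. Moreover $s\ne0$, since $\pi(s)\neq0$.

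By (7), both $x-s$ and $x+\eta s/|s|$ satisfy the constraints indexed by $J$. They lie within distance $\eta$ of $x$, so they also satisfy the other constraints, whose slack at $x$ exceeds $\eta$. □

*Proof of Theorem 1* (Part I). Put $C=2H/c_0$. Inequality (6) is clear when $d(x)=0$. Since $f^\star-f(x)\le\Gamma$, it remains to show that $f^\star-f(x)\le C(1+\Gamma)\omega(x)d(x)$ when $d(x)>0$. Let $z$ and $\eta$ be as in Lemma 2. There are two cases.

(1) $d(x)>\eta/H$. Then

$$
f^\star-f(x)\le\Gamma\le\frac{H\Gamma}{c_0\sigma(z)}\,d(x),
$$

which suffices.

(2) $d(x)\le\eta/H$. Let $s$ be given by Lemma 2, and put $y=x-s$ and $w=x+\eta s/|s|$. Then $y\in P\cap X$ and $z\in\pi(P)$. The segment $[y,w]$ lies in $P$, within distance $1/4$ of $x$. Its length is $\Delta=|s|+\eta$, and $x=y+\tau_0(w-y)$ with $\tau_0=|s|/\Delta$.

By (5), the function $\varphi(\tau)=f(y+\tau(w-y))$ satisfies the hypotheses of Lemma 1 with $\alpha=f^\star$, $K=M(x)^2\Delta^2$ and $L=M(x)\Delta$. Therefore

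$$
f^\star-f(x)\le\frac{|s|}{\Delta}\,\Gamma+|s|M(x)\big(\sqrt{2\Gamma}+2\big)
\le Hd(x)\Big(\frac{\Gamma}{c_0\sigma(z)}+(3+\Gamma)M(x)\Big).
$$

Since $c_0\le1/4$, the last expression is at most $C(1+\Gamma)\omega(x)d(x)$.

This proves (6). The equivalence follows as in Proposition 1, with $S^\star=P$ and $r=\min\{1,\omega d\}$.

(Part II). The ratio $\omega/v$ depends only on $z(x)$. Hence there are distinct vectors $z^j\in z(P)$ along which it tends to infinity. Let $v_j$ and $M_j$ be the corresponding values of $v$ and $M$. After passing to a subsequence, one of the two cases below holds. In each we construct a point $x^j\in P$ and a quadratic function $f_j$.

(1) $v_j\sigma(z^j)\to0$. We may assume that $\sigma(z^j)\le1/8$. Choose a face $F_J$, depending on $j$, and a point $x^j\in F_J$ such that $z^j\notin\pi(F_J)$ and $|\pi(x^j)-z^j|=\sigma(z^j)$.

The affine function $\ell_j(x)=\sum_{i\in J}(b_i-A_ix)$ is nonnegative on $P$, and its zero set in $P$ is $F_J$. The polyhedron $\{x\in P:\pi(x)=z^j\}$ does not meet $F_J$. So either it is empty, or $\ell_j$ has a positive minimum on it. Choose $N_j>0$ such that $N_j\ell_j\ge1$ on this polyhedron, and set

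$$
f_j(x)=\tfrac1{32}\big(N_j\ell_j(x)+16|\pi(x)-z^j|^2-1\big).
$$

(2) $z^j\in\pi(P)$ and $v_j/M_j\to0$. We may assume that $M_j\ge8$. The convex set $\pi(P)$ contains $z^j$ and another integer vector. So there is $x^j\in P$ with $|\pi(x^j)-z^j|=1/M_j$. Set

$$
f_j(x)=\tfrac12\big(M_j^2|\pi(x)-\pi(x^j)|^2-1\big).
$$

In both cases $z(x^j)=z^j$, and the following properties hold:

- $f_j\ge-1/2$ on $P$, and $f_j\ge0$ on $P\cap X$;
- if $x\in P$ and $f_j(x)<0$, then $|\pi(x)-z^j|<1/4$;
- $f_j-\frac12M_j^2|\cdot|^2$ is concave;
- $f_j(x^j)\le-3/128$ and $v(x^j)d(x^j)\to0$.

Define $f=\min\{0,\inf_jf_j\}$ on $P$, and fix $x\in P$. If $f_j$ is negative at a point of $P$ within distance $1/4$ of $x$, then $|\pi(x)-z^j|<1/2$, and so $z(x)=z^j$. Hence, on the points of $P$ within that distance, either $f=0$, or $f=\min\{0,f_j\}$ for a single $j$ with $M_j=M(x)$. A minimum of concave functions is concave, so $f$ has modulus $M$. It is also bounded and continuous.

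Since $f=0$ on $P\cap X$, every feasible point solves (1), with value $0$. But for any $\rho>0$ we have $f(x^j)+\rho\,v(x^j)d(x^j)<0$ when $j$ is large. □

We next estimate $\sigma$. Let $p$ be the number of indices $i\in I$ for which $x_i$ is unbounded on $P$.

We use Schmidt's Subspace Theorem [20, Chapter VI]. Let $L_1,\dots,L_q$ be linearly independent linear forms in $q$ variables with real algebraic coefficients, and let $\varepsilon>0$. Then the nonzero $y\in\mathbb Z^q$ with $|L_1(y)\cdots L_q(y)|<|y|^{-\varepsilon}$ lie in finitely many proper rational subspaces.

**Proposition 2** *In each of the following cases there is $c>0$ such that $\sigma(z)\ge c(1+|z|)^{-\theta}$ for all $z\in z(P)$:*

(a) *$\theta=0$, and either $A$ is rational or $p\le1$;*

(b) *$\theta=D-1$, and the entries of $A$ and $b$ lie in a real number field of degree $D$;*

(c) *$\theta>p-1\ge1$, and the entries of $A$ and $b$ are algebraic;*

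(d) *$\theta>p-1\ge1$, $A$ is arbitrary, and $b$ lies outside a Lebesgue null set depending only on $A$ and $I$.*

*Proof* Let $A^I$ and $A^c$ consist of the columns of $A$ in $I$ and outside $I$, respectively. By Farkas' lemma, $\pi(F_J)$ is described by finitely many inequalities $\lambda^TA^Iz\le\lambda^Tb$. Here $\lambda$ runs over nonzero generators of the cone

$$
\{\lambda:\lambda^TA^c=0,\ \lambda_i\ge0\text{ for }i\notin J\}.
$$

These generators do not depend on $b$, and they can be chosen in the field generated by the entries of $A$.

If $F_J\neq\emptyset$ and $z\notin\pi(F_J)$, then $z$ violates one of these inequalities. Its distance from $\pi(F_J)$ is at least a fixed multiple of the violation. On $z(P)$, the coordinates corresponding to bounded variables take finitely many values. It therefore suffices to bound from below the nonzero values of $|\ell|$ for finitely many affine forms

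$$
\ell(\zeta)=a^T\zeta-\beta,\qquad\zeta\in\mathbb Z^p.
$$

We may assume that $a\neq0$.

(a) The values of $\ell$ lie in a translate of a discrete subgroup of $\mathbb R$.

(b) After multiplication by a positive integer, the coefficients of $\ell$ are algebraic integers of the field. A nonzero value $\ell(\zeta)$ then has field norm at least $1$ in absolute value. Its other $D-1$ conjugates are $O(1+|\zeta|)$. This is Liouville's argument.

(c) We use induction on $p$. The cases $p=1$ and $a=0$ are clear. Suppose that $a_p\ne0$. Apply the Subspace Theorem, with $\varepsilon=\theta-p+1$, to the forms

$$
a^T\zeta-\beta t,\quad\zeta_1,\dots,\zeta_{p-1},\quad t,
$$

and put $t=1$. It follows that the $\zeta$ with $|\ell(\zeta)|<|(\zeta,1)|^{-\theta}$ lie on finitely many rational affine hyperplanes. The integer points of such a hyperplane, if there are any, are the image of $\mathbb Z^{p-1}$ under an injective integer affine map $\zeta'\mapsto\zeta$. For this map $1+|\zeta'|=O(1+|\zeta|)$, so the induction hypothesis covers these points.

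(d) Fix $a$ and $N$. There are $O(R^{p-1})$ integer vectors with $|\zeta|\le R$ and $|a^T\zeta|\le N+1$. The sum of $(1+|\zeta|)^{-\theta}$ over all $\zeta$ with $|a^T\zeta|\le N+1$ therefore converges. By the Borel–Cantelli lemma, for almost every $\beta\in[-N,N]$ the inequality $|\ell(\zeta)|<(1+|\zeta|)^{-\theta}$ has finitely many solutions.

Now $\beta$ equals $\lambda^Tb$, with $\lambda\ne0$, minus a term determined by the bounded coordinates of $z$. Also, for nonempty $P$, the set of unbounded variables depends only on $A$. Take the union of the exceptional sets of $b$ over all $\lambda$, all integer values of the bounded coordinates, all integers $N$ and all rational $\theta>p-1$. This is a null set. □

## 3 Weighted penalty functions for mixed-integer programming

Let $f$ be bounded below on $P$ with modulus $M$, and let $v:P\to[1,\infty)$ be a function such that $\omega/v$ is bounded. In the cases of Proposition 2, if $M(x)=O((1+|x|)^{\theta'})$, we may take

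$$
v(x)=(1+|x|)^{\max\{\theta,\theta'\}}.\tag{8}
$$

For a polynomial of degree $\nu\ge2$, the Hessian gives $\theta'=(\nu-2)/2$. For concave, Lipschitz or quadratic functions, and for sums of these, $\theta'=0$.

**Formulation 1**

$$
\begin{aligned}
&\min f(x)+v(x)\sum_{i\in I}\big[\phi(x_i-\lfloor x_i\rfloor,u)-\phi(0,u)\big]\\
&x\in P
\end{aligned}\tag{9}
$$

with $\phi(\cdot,u)$ concave on $[0,1]$ and $\phi(0,u)=\phi(1,u)$. We take $u$ along a sequence for which $\delta_k=\phi(1/2,u^k)-\phi(0,u^k)\to+\infty$.

As $\beta\to0$ or $\epsilon\to0$, this condition holds for $t(1-t)/\beta$ and for the four functions of [19]:

$$
\log(t+\epsilon)+\log(1-t+\epsilon),\qquad-(t+\epsilon)^{-q}-(1-t+\epsilon)^{-q}\quad(q\ge1),
$$

$$
\tfrac1\beta\big(2-e^{-t/\alpha}-e^{-(1-t)/\alpha}\big)\quad(\alpha>0),\qquad\tfrac1\beta\big(t^a+(1-t)^a\big)\quad(0<a<1).
$$

**Formulation 2**

$$
\begin{aligned}
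&\min f(x)+\frac1\beta\big(\min\{1,v(x)d(x)\}\big)^a\\
&x\in P
\end{aligned}\tag{10}
$$

with $\beta>0$ and $0<a\le1$. This penalty is bounded, even when the weight is not.

**Proposition 3** *Problem (9) with $u=u^k$ is equivalent to (1) for all large $k$. Problem (10) is equivalent to (1) for all small $\beta$.*

*Proof* Let $\omega\le C'v$ with $C'\ge1$. By concavity, $\phi(t,u^k)-\phi(0,u^k)\ge2\delta_k\min\{t,1-t\}$. For large $k$, the penalty in (9) is therefore at least $2\delta_kvd\ge(2\delta_k/C')\,\omega d$. The penalty in (10) is at least $(\beta C')^{-1}\min\{1,\omega d\}$. Both vanish on $X$, so Theorem 1(I) applies. □

If $P\subseteq[0,1]^n$, $I=\{1,\dots,n\}$ and $f$ is concave, we may take $v=1$. This recovers Propositions 3–6 of [19].

The objectives built in Theorem 1(II) are not polynomials. We now show that linear and polynomial objectives already require the exponents found above. The first example is a version of the classical example with an irrational slope (see [17]). The cubic form in the second is used, for a different purpose, in [2].

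**Proposition 4** *In each case below there is a problem (1) that has a minimum point, together with points $x^j\in P$ such that*

$$
|x^j|\to\infty,\qquad\sup_jf(x^j)<f^\star,\qquad d(x^j)=O(|x^j|^{-\theta}).
$$

(a) *$\theta=q-1$, $f$ is linear, $|I|=q$, and $P$ is defined over any prescribed real number field of degree $D\ge q\ge2$.*

(b) *$\theta=(\nu-2)/2$, $f$ is an integer polynomial of any prescribed degree $\nu\ge3$, $P$ is rational, and $|I|\le3$.*

*For these problems, $\rho(1+|x|)^{\tilde\theta}d(x)^a$ is not exact for any $\rho>0$ when $a>0$ and $\tilde\theta<a\theta$. No continuous $\mathbb Z^I$-periodic function of $\pi(x)$ is exact either.*

*Proof* The last two statements follow from the first. Indeed, each of these penalties, normalized to vanish on $X$, tends to $0$ along $x^j$.

(a) Choose $\alpha_1,\dots,\alpha_q$ in the field, linearly independent over $\mathbb Q$. By Dirichlet's theorem [20], there are infinitely many $\zeta^j\in\mathbb Z^q$ with $|\alpha^T\zeta^j|=O(|\zeta^j|^{1-q})$. After passing to a subsequence, permuting coordinates and changing signs, we may assume that $\zeta^j_1\to+\infty$. Consider

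$$
\min\{-y:\ \alpha^Tx=0,\ 0\le y\le1,\ y\le x_1,\ x\in\mathbb Z^q\}.
$$

Its only feasible point is the origin, so $f^\star=0$. For large $j$, take $y=1$ and let $x$ be the orthogonal projection of $\zeta^j$ onto $\alpha^\perp$.

(b) We distinguish three cases.

*Degree $\nu=3$.* Let all three variables be integer, and put

$$
f=x_1^3+2x_2^3+4x_3^3-6x_1x_2x_3,\qquad P=\{x\ge0:\ x_1+x_2+x_3\ge1\}.
$$

By the inequality of arithmetic and geometric means, $f\ge0$ on $P$, with equality exactly on the ray through $(4^{1/3},2^{1/3},1)$. This ray contains no nonzero integer point, so $f^\star=f(1,0,0)=1$. By Dirichlet's theorem on simultaneous approximation, infinitely many positive integers $t$ satisfy $d\big(t(4^{1/3},2^{1/3},1)\big)=O(t^{-1/2})$.

*Degree $\nu=2m\ge4$.* Let $x\in[0,1]$ be the only integer variable, let $t\ge2$, and put

$$
f=(xt^{m-1}-1)^2.
$$

Then $f^\star=1$, attained at $x=0$, while $f=0$ when $x=t^{1-m}$. Let $t\to\infty$.

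*Degree $\nu=2m+1\ge5$.* Let $x\in[0,1]$ be the only integer variable, let $t\ge4$, $s\ge2$, $y\in\mathbb R$, and put

$$
f=t(xt^{m-1}-y)^2+(sy-1)^2+(s^2-t)^2.
$$

If $x=1$, then $f\ge1$: use the first term when $y\le1$ and the second when $y\ge1$. If $x=0$, minimizing over $y$ gives

$$
\frac{t}{2t+\xi}+\xi^2,\qquad\xi=s^2-t.
$$

This exceeds $1/2$ for $\xi<0$, and it is nondecreasing in $t$ for fixed $\xi\ge0$. Hence

$$
f^\star=\min_{\xi\ge0}\Big(\frac4{8+\xi}+\xi^2\Big)\in(0,\tfrac12],
$$

and this value is attained. On the other hand, $f=0$ at $s=t^{1/2}$, $y=t^{-1/2}$, $x=t^{1/2-m}$. Let $t\to\infty$. □

**Corollary 1** *Fix $\nu\ge1$, $p\ge3$ and a real number field of degree $D$. Consider all problems (1) in which $A$ and $b$ have entries in this field, at most $p$ integer variables are unbounded on $P$, and $f$ is a real polynomial of degree at most $\nu$ that is bounded below on $P$. Call $\theta\ge0$ admissible if each of these problems has an exact penalty $\rho(1+|x|)^\theta d(x)$. Then the infimum of the admissible exponents is*

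$$
\max\Big\{\min(p,D)-1,\ \frac{\nu-2}2\Big\}.
$$

*It is itself admissible if $D\le p$ or $\nu>2p$.*

*Proof* The upper bound and the last statement follow from Theorem 1(I), Proposition 2(a)–(c) and (8). The lower bound follows from Proposition 4(a) with $q=\min(p,D)$ when $D\ge2$, and from Proposition 4(b) when $\nu\ge3$. □

We finally allow nonlinear constraints. A root of $d$ is then unavoidable, even on compact sets. For example, $\min\{2x-y:\ y^2\le x\le1,\ x\in\mathbb Z\}$ has value $0$, while $2x-y+\rho\,d<0$ at $(s^2,s)$ for small $s>0$. For compact sets the next result follows from the Łojasiewicz inequality, as in [16]. Here both the set and the integer variables may be unbounded.

**Proposition 5** *Let $T\subseteq\mathbb R^n$ be a closed semialgebraic set defined by polynomials with real algebraic coefficients. Let $f$ be a real polynomial of degree $\nu\ge1$ whose infimum $f^\star$ on $T\cap X$ is finite. There is an integer $N\ge1$, depending only on $T$ and $I$, such that for all large $\rho$ the problems*

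$$
\min_{x\in T\cap X}f(x)\qquad\text{and}\qquad\min_{x\in T}\ f(x)+\rho(1+|x|)^{\nu+1}d(x)^{1/N}
$$

*have the same infimum and the same minimum points.*

*Proof* For real $z$ let $T_z=\{y\in T:\pi(y)=z\}$. Distances to the empty set are taken to be $+\infty$. For $R,k>0$ put

$$
\delta(z,R,k)=\min\Big(\{1\}\cup\{|\pi(x)-z|:\ x\in T,\ |x|\le R,\ \operatorname{dist}(x,T_z)\ge1/k\}\Big).
$$

The points $x$ that occur here form a compact set disjoint from $T_z$, so $\delta>0$.

Real algebraic numbers are first-order definable over $\mathbb Q$. By Tarski–Seidenberg quantifier elimination [3], the graph of $\delta$ is therefore described by sign conditions on finitely many integer polynomials $Q_i(z,R,k,t)$. For fixed $(z,R,k)$, the number $\delta(z,R,k)$ is a root of some $Q_i(z,R,k,\cdot)$ that is not identically zero. Otherwise the sign conditions would hold on a whole interval of values of $t$.

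When $z$, $R$ and $k$ are integer, this polynomial has integer coefficients of size $O((1+|z|+R+k)^N)$, for a fixed $N\ge1$. Cauchy's lower bound on nonzero roots gives

$$
\delta(z,R,k)\ge c\,(1+|z|+R+k)^{-N}.
$$

Let $x\in T\setminus X$ and $e=\min\{1,\operatorname{dist}(x,T_{z(x)})\}>0$. Take $z=z(x)$, $R=\lfloor|x|\rfloor+1$ and $k=\lceil1/e\rceil$. Then $d(x)\ge\delta(z,R,k)$ and $1+|z|+R+k=O((1+|x|)/e)$. Hence

$$
e\le C_1(1+|x|)\,d(x)^{1/N}.
$$

If $e<1$, some $y\in T\cap X$ has $|y-x|=e$, and so $f^\star-f(x)\le f(y)-f(x)\le C_2(1+|x|)^{\nu-1}e$. If $e=1$, then $f^\star-f(x)\le C_2(1+|x|)^\nu e$. The constants $C_1$ and $C_2$ do not depend on $x$. Now apply Proposition 1 with $S^\star=T$ and $r(x)=(1+|x|)^{\nu+1}d(x)^{1/N}$. □

**Remark** The results have the following limits.

- The optimality in Theorem 1(II) and Corollary 1 refers to classes of objectives. A particular objective, such as a convex one covered by [1], may need a smaller weight.
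- With general integer variables, the penalized objective is in general not concave.
- We do not decide whether the exponent $p-1$ itself is admissible when $D>p$ and $\nu\le2p$.
- No single weight serves all real polyhedra. Given $v:\mathbb Z^2\to[1,\infty)$, consider the $\xi$ for which some $z\in\mathbb Z^2$ satisfies $z_2\ge j$ and $v(z)|z_1-\xi z_2|<1/j$. For each $j$ they form an open set containing $\mathbb Q$. By Baire's theorem, some irrational $\xi$ lies in all these sets. Then $\rho\,v(z(x))d(x)$ is never exact for $\min\{-y:\ x_1=\xi x_2,\ 0\le y\le1,\ y\le x_2,\ x\in\mathbb Z^2\}$.
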